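\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}

\newtheorem{defin}{Definition}
\newtheorem{lem}[defin]{Lemma}
\newtheorem{thm}[defin]{Theorem}
\newtheorem*{thmagain}{Theorem~\ref{thm_main}}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\De}{\mathrm{De}}
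\newcommand{\IPS}{\mathrm{IPS}}
\newcommand{\IFS}{\mathrm{IFS}}
\newcommand{\FindConduits}{\textnormal{\textsc{FindConduits}}}

\newcommand{\mainstatement}{%
Let $\cG=(\bV\cup\bU,\bE)$ be a causal graph with $n$ vertices and $m$ edges, let $\bR\subseteq\bV$ and let $\lambda\in\N$. Then $\FindConduits(\cG,\bR,\lambda)$ is sound and complete, that is, it returns exactly $\{\bT\in\Gamma_{\cG\mid\bR} : |\bT|\geq\lambda\}$, and it runs in $O(n^5m)$ time.}

\title{A Short Proof for the Efficient Detection of Conduits\\ in Causal Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Conduits are groups of variables that are candidates for merging in a causal graph. Tabell, Nyk\"anen, Tikka and Karvanen proved that their algorithm \FindConduits{} lists all conduits of a graph with $n$ vertices and $m$ edges in $O(n^5m)$ time. We give a shorter, self-contained proof for the same algorithm. Correctness rests on one shrinking set of vertices, which loses both endpoints of an edge whenever a sibling set grows. The running time is read off the loops, with no preprocessing of the graph. We also demonstrate by an example that the iteration limit of the algorithm cannot in general be lowered.
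\end{abstract}

\section{Introduction} \label{sec_intro}

A causal graph with many variables is often easier to analyze once a group of related variables has been merged into one vertex. The group must be chosen with care. If merging creates no cycle, then a causal effect that is identifiable in the smaller graph is identifiable in the larger one \citep{anand2023}. The converse can fail, and there are too many groups to try them all.

\citet{tikka2023} introduced \emph{transit clusters} and showed how to list them with polynomial delay. \citet{nykanen2026} introduced the more general \emph{coherent} clusters and found conditions under which merging one leaves identifiability unchanged. \citet{tabell2026} singled out a family of coherent clusters called \emph{conduits}. Their main result (Theorem~8) is that the algorithm \FindConduits{} lists this family in $O(n^5m)$ time. Theirs is the only earlier proof that we know of.

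Conduits are built from \emph{sibling sets}, which grow from a single vertex in rounds. The definition permits any number of rounds. However, the algorithm computes only the first $\lceil n/2\rceil$ sets for each vertex, so one must show that it misses none. \citet[Lemma~14]{tabell2026} follow two sequences, the sibling sets and their sets of outside parents. They show that the two are disjoint, that the second is nested, and that a repetition in the second forces a later repetition in the first. They then deduce that both grow strictly and add up the sizes. Their time analysis uses a counting corollary of this lemma, precomputed ancestral relations and a topological order.

We replace the two sequences and the three claims about them by a single set of \emph{live} vertices. It is defined so that it can only shrink, and it loses two members in each round that adds a sibling. The one-round calculation that shows this is the only combinatorial step of the proof. Soundness and completeness then follow together, for every restriction set at once. The time bound does not depend on this step and uses neither the counting corollary nor the precomputations.

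The definitions, the algorithm and the theorem are due to \citet{tabell2026}. So are the ideas of counting one parent and one sibling per round and of testing coherence by reachability from each parent. We use none of their results. Charging each round to both endpoints of an edge is familiar from the greedy approximation of vertex cover \citep[Section~35.1]{cormen2022}, and \citet{wienobst2025} treat graph search systematically as a building block of causal algorithms.

\section{Notation and Definitions} \label{sec_notation}

Bold letters stand for sets, and $\N=\{1,2,\ldots\}$. A \emph{causal graph} is a directed acyclic graph $\cG=(\bV\cup\bU,\bE)$ with observed vertices $\bV$ and unobserved vertices $\bU$, where each unobserved vertex has two children and no parents. We put $n=|\bV\cup\bU|$ and $m=|\bE|$. In time bounds, $m$ is read as $1$ if there are no edges.

For a vertex set $\bA$, we write $\Pa(\bA)$, $\Ch(\bA)$, $\An(\bA)$ and $\De(\bA)$ for $\bA$ \emph{together with} its parents, children, ancestors and descendants, respectively. Braces around a single vertex are dropped, so that $X\in\Ch(X)$ for every vertex $X$. We also write
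\[
  \Pa^*(\bA)=\Pa(\bA)\setminus\bA,\qquad
  \Ch^*(\bA)=\Ch(\bA)\setminus\bA,\qquad
  \bA^+=\bA\cup\{U\in\bU:\Ch^*(U)\subseteq\bA\}.
\]
The operator $\Pa$ preserves inclusions, whereas $\Pa^*$ need not.

We store the graph as adjacency lists and vertex sets as bit vectors. Each operator above, and each union, intersection, size or inclusion test, then takes one scan or one graph search, and hence $O(n+m)$ time \citep[Chapter~20]{cormen2022}. Families of vertex sets are stored as binary tries \citep{fredkin1960}, so that inserting a set without duplication, or moving to the next member, takes $O(n)$ time. We call all of these \emph{basic operations}.

\section{Conduits} \label{sec_conduits}

We recall the construction of \citet{tabell2026} and then state their theorem.

\subsection{Definition}

\begin{defin}[Sibling sets] \label{def_siblings}
The iterative parental and filial siblings of $Z\in\bV\cup\bU$ are given by $\IPS^1(Z)=\IFS^1(Z)=\{Z\}$ and, for $i\in\N$,
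\begin{align*}
  \IPS^{i+1}(Z)&=\IPS^i(Z)\cup\Ch^*\bigl(\Pa^*(\IPS^i(Z))\bigr),\\
  \IFS^{i+1}(Z)&=\IFS^i(Z)\cup\Pa^*\bigl(\Ch^*(\IFS^i(Z))\bigr).
\end{align*}
The passage from index $i$ to index $i+1$ is called round $i$.
\end{defin}

\begin{defin}[Conduit] \label{def_conduit}
A conduit is a non-empty set $\bT\subseteq\bV$ with the following two properties.
\begin{enumerate}[label=\textnormal{(\Alph*)}]
  \item\label{cond_A} Every $P\in\Pa^*(\bT^+)$ has, to every $C\in\Ch^*(\bT)$, a directed path whose interior is non-empty and lies in $\bT$.
  \item\label{cond_B} For some $\bZ=\IPS^k(Z)$ and $\bW=\IFS^\ell(W)$, where $Z,W\in\bV\cup\bU$ and $k,\ell\in\N$, the set $\bT$ is one of
  \[
    \An(\bW)\cap\bV,\qquad \De(\bZ)\cap\bV,\qquad \De(\bZ)\cap\An(\bW)\cap\bV.
  \]
\end{enumerate}
For $\bR\subseteq\bV$, the family $\Gamma_{\cG\mid\bR}$ of restricted conduits consists of the conduits contained in $\bR$.
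\end{defin}

Condition~\ref{cond_A} is the coherence property of \citet{nykanen2026}.

\subsection{Algorithm for Detecting Conduits}

Algorithm~\ref{alg_conduits} forms the sets of condition~\ref{cond_B} with $k,\ell\leq\lceil n/2\rceil$ and filters them. An empty $\bZ$ or $\bW$ signals that the corresponding factor is left out of the intersection.

\begin{algorithm}[t]
\caption{The algorithm of \citet{tabell2026}, for a causal graph $\cG$ with $n$ vertices, a restriction set $\bR\subseteq\bV$ and a minimum size $\lambda\in\N$.} \label{alg_conduits}
\begin{algorithmic}[1]
\Function{FindConduits}{$\cG,\bR,\lambda$}
  \State $\cA\gets\emptyset$
  \State $q\gets\lceil n/2\rceil$ \label{line_q}
  \State $\cZ\gets\{\emptyset\}\cup\{\IPS^k(Z): Z\in\bV\cup\bU,\ 1\leq k\leq q\}$ \label{line_Z}
  \State $\cW\gets\{\emptyset\}\cup\{\IFS^\ell(W): W\in\bV\cup\bU,\ 1\leq \ell\leq q\}$ \label{line_W}
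  \ForAll{$\bZ\in\cZ$}
    \ForAll{$\bW\in\cW$}
      \State \textbf{if} $\bZ=\bW=\emptyset$ \textbf{then continue}
      \State \textbf{if} $\bZ=\emptyset$ \textbf{then} $\bT\gets\An(\bW)\cap\bV$ \label{line_first}
      \State \textbf{if} $\bW=\emptyset$ \textbf{then} $\bT\gets\De(\bZ)\cap\bV$
      \State \textbf{if} $\bZ\neq\emptyset$ and $\bW\neq\emptyset$ \textbf{then} $\bT\gets\De(\bZ)\cap\An(\bW)\cap\bV$ \label{line_last}
      \If{$|\bT|\geq\lambda$ and $\bT\subseteq\bR$} \label{line_size}
        \If{$\bT$ satisfies condition~\ref{cond_A}} \label{line_A}
          \State $\cA\gets\cA\cup\{\bT\}$
        \EndIf
      \EndIf
    \EndFor
  \EndFor
  \State \Return $\cA$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{thm}[\citealp{tabell2026}] \label{thm_main}
\mainstatement
\end{thm}

Appendix~\ref{sec_rounds} justifies the limit on line~\ref{line_q}, and Appendix~\ref{sec_proof} completes the proof. The example in the next section is not needed for either.

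\section{Demonstration} \label{sec_demo}

It is immediate that a sibling set can grow at most $n-1$ times. The following example shows that Theorem~\ref{thm_main} needs the exact count of two vertices per round: with a smaller limit on line~\ref{line_q}, the theorem would be false.

Let $q\geq2$. Take $n=2q$ observed vertices $B,P_1,\ldots,P_{q-1},C_0,\ldots,C_{q-1}$ and no unobserved ones. Draw the edge $B\to C_0$, and edges from each $P_i$ to $B$, $C_{i-1}$ and $C_i$ (Figure~\ref{fig_example}). For $1\leq i<q$ we have $\Pa^*(\{C_0,\ldots,C_{i-1}\})=\{B,P_1,\ldots,P_i\}$, so round $i$ adds exactly $C_i$ to the parental siblings of $C_0$. The set $\bT=\{C_0,\ldots,C_{q-1}\}$ therefore first appears in this sequence as $\IPS^q(C_0)$. Its members have no children, so $\De(\bT)=\bT$, condition~\ref{cond_A} is vacuous, and $\bT$ is a conduit.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>={Stealth}, vertex/.style={circle,draw,inner sep=1pt,minimum size=7.5mm}]
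  \node[vertex] (B) at (0,3) {$B$};
  \foreach \i in {0,1,2,3} {\node[vertex,fill=green!20] (C\i) at (2*\i,0) {$C_\i$};}
  \foreach \i/\j in {1/0,2/1,3/2} {
    \node[vertex] (P\i) at (2*\i-1,1.4) {$P_\i$};
    \draw[->] (P\i) -- (C\j);
    \draw[->,very thick] (P\i) -- (C\i);
    \draw[->] (P\i) -- (B);
  }
  \draw[->] (B) -- (C0);
\end{tikzpicture}
\caption{The example for $q=4$, with the conduit $\bT$ shaded. Starting from $C_0$, round $i$ uses up both endpoints of the thick edge $P_i\to C_i$.}
\label{fig_example}
\end{figure}

There is no other way to obtain $\bT$. A filial sibling set $\bW$ contains no childless vertex other than its starting vertex, so $\An(\bW)$ contains at most one member of $\bT$. This leaves the form $\bT=\De(\bZ)$, which forces $\bZ=\bT$. The starting vertex of $\bZ$ must be $C_0$, because from any other $C_j$ the first round adds $B$. With the limit $q-1$, the algorithm would thus miss $\bT$.

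\section{Conclusion}

We proved the theorem of \citet{tabell2026} with the algorithm, its iteration limit and its time bound unchanged. The simplification comes from measuring progress with the operator $\Pa$, which preserves inclusions, so that nothing has to be proved about how the sets of outside parents change between rounds. The rest of the proof compares the algorithm with the definition and counts graph searches.

\appendix

\section{Number of Rounds in Algorithm~\ref{alg_conduits}} \label{sec_rounds}

\begin{lem}[Stabilization] \label{lem_rounds}
Let $q=\lceil n/2\rceil$. For every vertex $Z$ and every $k\geq q$, we have $\IPS^k(Z)=\IPS^q(Z)$ and $\IFS^k(Z)=\IFS^q(Z)$.
\end{lem}

\begin{proof}
Write $\bZ_i=\IPS^i(Z)$, and call a vertex $X$ \emph{live} in round $i$ if
\[
  X\notin\bZ_i \qquad\text{and}\qquad \Ch(X)\not\subseteq\Pa(\bZ_i).
\]
As $\bZ_i$ grows, the set of live vertices can only shrink.

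Suppose that round $i$ adds a new vertex $C$, by way of an edge $P\to C$ with $P\in\Pa^*(\bZ_i)$. Then $C$ lies outside $\bZ_i$ and, by the definition of $\Ch^*$, outside $\Pa^*(\bZ_i)$. Thus $C\notin\Pa(\bZ_i)$, which makes both $P$ and $C$ live in round $i$. Neither is live in round $i+1$, because
\[
  C\in\bZ_{i+1}\qquad\text{and}\qquad \Ch(P)\subseteq\Pa^*(\bZ_i)\cup\bZ_{i+1}\subseteq\Pa(\bZ_{i+1}).
\]
Since $Z$ is never live, there are at most $n-1<2q$ live vertices to begin with. Hence some round $i\leq q$ adds nothing, and then $\bZ_k=\bZ_i$ for all $k\geq i$. Exchanging parents and children throughout gives the claim for $\IFS$.
\end{proof}

\section{Proof of Theorem~\ref{thm_main}} \label{sec_proof}

\begin{thmagain}
\mainstatement
\end{thmagain}

\begin{proof}
\emph{Soundness and completeness:}
By Lemma~\ref{lem_rounds}, the non-empty members of $\cZ$ and $\cW$ are exactly the parental and the filial sibling sets, respectively. Lines~\ref{line_first}--\ref{line_last} therefore form exactly the sets that satisfy~\ref{cond_B}. Lines~\ref{line_size}--\ref{line_A} keep those that satisfy~\ref{cond_A}, lie in $\bR$ and have at least $\lambda\geq1$ elements. By Definition~\ref{def_conduit}, these are the required sets.

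\smallskip

\emph{Polynomial-time complexity:}
Lines~\ref{line_Z}--\ref{line_W} use $O(n^2)$ basic operations and list at most $nq+1$ sets each, so the loops run over $O(n^4)$ pairs. Each pair needs a constant number of basic operations and at most one test of~\ref{cond_A}.

To test~\ref{cond_A}, take each $P\in\Pa^*(\bT^+)$ in turn and search from $\Ch(P)\cap\bT$, following only edges that start in $\bT$. The vertices reached outside $\bT$ are exactly the members of $\Ch^*(\bT)$ to which $P$ has a path as in~\ref{cond_A}, so it suffices to compare their number with $|\Ch^*(\bT)|$. If visited vertices are marked with the name of $P$, no marks need to be cleared between searches, and each of the at most $n$ searches takes $O(m)$ time.

A pair thus costs $O(n+m+nm)=O(nm)$, and the total is $O(n^5m)$.
\end{proof}

\end{document}
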